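# Sharp Large-Dimensional Asymptotics of ESPRIT DoA Estimation: Many Sources, Fluctuations, and the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ESPRIT direction-of-arrival (DoA) estimator when the array size $N$ and the number of snapshots $T$ are large and comparable. Wang et al. found its limit for a fixed number $K$ of sources with distinct spikes above the phase transition, and proposed the corrected estimator G-ESPRIT. We strengthen their theorem in three ways. First, its deterministic equivalent holds for every $K=o(N)$, with no condition on the spikes or on the DoA spacing. This range of $K$ is sharp, and above the transition the error is of order $\sqrt{K/N}$. Second, we prove a central limit theorem for both estimators, with explicit covariance, for up to nearly $\sqrt N$ sources. For widely-spaced sources it gives the optimal subarrays and the exact gap to the Cramér–Rao bound. Third, when the weakest spike crosses the transition, ESPRIT breaks down only at a distance of order $N^{-1/4}$ *below* it, and we find the limit law of the error there.

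## I. Introduction

Locating several sources from the output of a sensor array is a basic problem in radar, sonar and communications. MUSIC [2] and ESPRIT [3] solve it using the leading eigenvectors of the sample covariance matrix (SCM). ESPRIT is attractive because it needs only a small eigenvalue problem and no spectral search.

Classical analyses of ESPRIT linearize the sample subspace around the true one [4], [5], and [6] extends this approach. The non-asymptotic bounds of [7], [8] also rely on the two subspaces being close. That premise fails when the signal eigenvalues, or *spikes*, stay bounded and
$$N,T\to\infty,\qquad c=N/T\to c_\infty\in(0,\infty).$$
Random matrix theory (RMT) shows that each sample eigenvector then keeps only a fraction of its energy in the signal subspace. This fraction vanishes when the spike falls to $\sqrt c$ times the noise power [9]–[11]. For MUSIC, the resulting bias is removed by G-MUSIC [12], whose fluctuations are known [13].

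The corresponding theory for ESPRIT is due to Wang, Yang, Mai, Ling, Liao and Qiu [1]. Their main result [1, Theorem 2] compares the ESPRIT estimates with the eigenvalue phases of a deterministic matrix $\bar\Phi$. It assumes a fixed $K$, distinct spikes above $\sqrt c$, distinct eigenvalues of $\bar\Phi$, and one of two spacing scenarios. It gives no rate. The fluctuations and the gap to the Cramér–Rao bound (CRB) are left open there.

This paper proves the following.

1. The deterministic equivalent holds for all $K=o(N)$, with repeated, critical, subcritical or unbounded spikes and arbitrary spacing (Theorem 2). We also give its rate above the transition and show that it can fail for $K\asymp N$.
2. ESPRIT and G-ESPRIT are asymptotically Gaussian, with explicit covariance (Theorem 3). For widely-spaced sources the variance has a closed form (Corollary 2), which answers the open question of [1].
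3. The condition that the weakest spike exceed $\sqrt c$ is not necessary. Theorem 4 finds the exact breakdown point, which lies outside the $N^{-1/3}$ critical window of [9]. A three-subarray variant is consistent down to that point for correlated and closely-spaced sources (Corollary 3).

Several tools come from earlier work. Splitting a sample eigenvector into a signal part and a uniformly distributed part goes back to Paul [10]. The Schur complement and contour method is standard for spiked models [11], [14]. Overlap limits for growing rank appear in [15], and the law of a single subcritical overlap appears in [16]. We prove the matrix versions needed here.

*Organization of the paper:* Section II gives the model and the RMT results we use. Sections III, IV and V treat the three contributions, and Section VI concludes. Auxiliary proofs are in the appendices.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For matrices, $O_P$ and $o_P$ refer to the spectral norm. "Standard Gaussian" means i.i.d. $\mathcal{CN}(0,1)$ entries, "w.h.p." means with probability tending to one, and $\Rightarrow$ is convergence in law. Scalar functions act on Hermitian matrices spectrally. Almost sure (a.s.) statements come from summable deviation bounds, so they hold for any coupling of the different $N$.

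## II. System Model and Preliminaries

### A. System Model

A uniform linear array observes
$$X=AS+\mathsf N\in\mathbb C^{N\times T},\qquad A=[a(\theta_1),\dots,a(\theta_K)],\qquad a(\theta)=N^{-1/2}[1,e^{\imath\theta},\dots,e^{\imath(N-1)\theta}]^{\mathsf T}.$$
The DoAs are distinct modulo $2\pi$. The noise $\mathsf N$ is white Gaussian. All estimators below are scale invariant, so we take it to be standard.

The signals are $S=P^{1/2}S_0$, with $P\succeq0$ deterministic and $S_0$ independent of $\mathsf N$. Put
$$r_S=\|S_0S_0^H/T-I_K\|,\qquad \varepsilon=\sqrt{K/N}.$$
The sources are called *Gaussian* if $S_0$ is standard Gaussian. Deterministic signals correspond to $P=SS^H/T$ and $r_S=0$.

Let $U\in\mathbb C^{N\times K}$ be an orthonormal basis of the range of $A$ such that
$$APA^H=ULU^H,\qquad L=\operatorname{diag}(\ell_1\ge\dots\ge\ell_K),$$
and let $\Pi=I_N-UU^H$. The SCM $\hat C=XX^H/T$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_N$, and $\hat U=[\hat u_1,\dots,\hat u_K]$ holds its top $K$ eigenvectors. All parameters may depend on $N$.

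### B. The ESPRIT and G-ESPRIT DoA Estimators

Let $J_1$ select $n$ consecutive sensors, and let $J_2$ select the same block shifted by $\Delta\ge1$. Put $\tau=n/N$ and
$$D_1=J_1^HJ_1-\tau I_N,\qquad D_2=J_1^HJ_2 .$$
Both matrices are **traceless** and have norm at most one. For $j=1,2$ let
$$\Phi_j=U^HJ_1^HJ_jU,\qquad \hat\Phi_j=\hat U^HJ_1^HJ_j\hat U .$$
ESPRIT returns the eigenvalue phases of $\hat\Phi=\hat\Phi_1^{-1}\hat\Phi_2$, divided by $\Delta$. These estimates are defined modulo $2\pi/\Delta$, and errors are always measured on the nearest branch.

For $\ell>\sqrt c$ define
$$g(\ell)=\frac{\ell^2-c}{\ell(\ell+c)},\qquad h(\ell)=\frac1{g(\ell)}-1=\frac{c(1+\ell)}{\ell^2-c},$$
and set $g(\ell)=0$ for $0\le\ell\le\sqrt c$. The deterministic equivalent of [1] is $\bar\Phi=\bar\Phi_1^{-1}\bar\Phi_2$, where
$$\bar\Phi_1=g(L)^{1/2}(\Phi_1-\tau I)g(L)^{1/2}+\tau I,\qquad \bar\Phi_2=g(L)^{1/2}\Phi_2\,g(L)^{1/2}.\tag{1}$$

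Let $E_\pm=(1\pm\sqrt c)^2$. The map $\psi(x)=1+c+x+c/x$ sends $\{|x|>\sqrt c\}$ conformally onto $\mathbb C\setminus[E_-,E_+]$. We write $x(z)$ for its inverse. G-ESPRIT [1] sets
$$\hat\sigma^2=\frac1{N-K}\sum_{i>K}\hat\lambda_i,\qquad \hat f=\operatorname{diag}\big\{1/g(x(\hat\lambda_k/\hat\sigma^2))\big\}_{k\le K},$$
and replaces $\hat\Phi$ by $\hat\Phi^G=(\hat\Phi_1^G)^{-1}\hat\Phi_2^G$, where
$$\hat\Phi_1^G=\hat f^{1/2}\hat U^HD_1\hat U\hat f^{1/2}+\tau I,\qquad \hat\Phi_2^G=\hat f^{1/2}\hat U^HD_2\hat U\hat f^{1/2}.\tag{2}$$

With $R=U^HA$ and $\Theta=\operatorname{diag}\{e^{\imath\Delta\theta_k}\}$, shift invariance gives $\Phi=\Phi_1^{-1}\Phi_2=R\Theta R^{-1}$. We call the array *well conditioned* if
$$\|A\|=O(1),\qquad \|(A^HJ_1^HJ_1A)^{-1}\|=O(1).\tag{3}$$
Then $R$, $R^{-1}$ and $\Phi_1^{-1}$ are bounded. Condition (3) allows spacings of order $1/N$.

### C. Spectrum of the Large-dimensional Noise SCM

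**Assumption 1** (Large arrays and many sources). $c\to c_\infty\in(0,\infty)$, $K/N\to0$, $\liminf\tau>0$, and $r_S\to0$ a.s.

**Assumption 2** (Subspace separation, ties allowed). $\ell_K\ge\sqrt{c_\infty}+\delta$ for a fixed $\delta>0$, and $r_S=O_P(\varepsilon)$.

Gaussian and deterministic sources satisfy both conditions on $r_S$. Let $\nu$ be the Marčenko–Pastur law with mean $c$, characterized by
$$m(z)=\int\frac{\nu(ds)}{z-s}=\frac1{1+x(z)}.$$

**Theorem 1** (Known results). *Let Assumption 1 hold, let $Z\in\mathbb C^{(N-K)\times T}$ be standard Gaussian, and let $s_1\ge\dots\ge s_T$ be the eigenvalues of $Z^HZ/T$.*

1. *[17] Almost surely, $T^{-1}\sum_t\delta_{s_t}-\nu\to0$ weakly and $s_1-E_+\to0$.*
2. *[18, Lemma 1.1] Uniformly on compact subsets of $\mathbb C\setminus[0,(1+\sqrt{c_\infty})^2]$, one has $T^{-1}\sum_t(z-s_t)^{-1}=m(z)+O_P(K/N)$.*
3. *[19] For fixed $K$, $N^{2/3}(s_1-E_+,\,s_2-E_+)$ converges in law to a pair of a.s. distinct variables.*
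4. *[20, Theorem 2.5 and Remark 2.7] Let $K$ be fixed and $0<\kappa\asymp N^{-2/3+a}$, with $0<a<2/3$. Uniformly in deterministic unit vectors $v,w$,*
$$v^H(E_++\kappa-Z^HZ/T)^{-1}w=m(E_++\kappa)\,v^Hw+O_P(N^{-1/3}).$$

The cited results use the ratio $(N-K)/T$. Replacing it by $c$ is absorbed in the stated errors.

## III. ESPRIT with Many Sources

### A. Large-dimensional behavior of ESPRIT

The estimates do not change under unitary conjugation. We therefore measure the distance between pairs of matrices by
$$\operatorname{dist}(\hat\Phi,\bar\Phi)=\min_{O\text{ unitary}}\ \max_{j=1,2}\|O\hat\Phi_jO^H-\bar\Phi_j\| .$$

**Theorem 2** (Large-dimensional behavior with many sources).

*(a) Under Assumption 1 alone, $\operatorname{dist}(\hat\Phi,\bar\Phi)\to0$ a.s.*

*(b) Under Assumptions 1 and 2, both $\operatorname{dist}(\hat\Phi,\bar\Phi)$ and $\operatorname{dist}(\hat\Phi^G,\Phi)$ are $O_P(\sqrt{K/N})$.*

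*(c) Let $N=2n$, let $J_1$ select the first $n$ sensors, and take $\theta_k=2\pi k/n$, $r_S=0$ and $P=\ell I$ with a fixed $\ell>\sqrt{c_\infty}$. There are $\kappa_0,c_0>0$ such that, for large $N$ and all $1\le K\le\kappa_0N$,*
$$\mathbb E\operatorname{dist}(\hat\Phi,\bar\Phi)^2\ge c_0K/N .$$

Since the distance is bounded, (c) shows that (a) cannot be extended to $K\asymp N$.

**Corollary 1** (DoA estimates). *Let Assumption 1 hold.*

*(a) Suppose $K$ is fixed and $\|\bar\Phi_1^{-1}\|=O(1)$, which is automatic if $\ell_1=O(1)$. Then the eigenvalues of $\hat\Phi$ and $\bar\Phi$ can be matched so that their differences tend to zero a.s. Hence $\Delta(\hat\theta_k-\bar\theta_k)\to0$ a.s., where $\bar\theta_k=\arg\lambda_k(\bar\Phi)/\Delta$, for every eigenvalue $\lambda_k(\bar\Phi)$ bounded away from zero.*

*(b) Under Assumption 2 and (3), for any $K=o(N)$, the G-ESPRIT estimates can be ordered so that*
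$$\frac1K\sum_k\Delta^2(\hat\theta_k^G-\theta_k)^2=O_P(K/N).$$

Part (a) recovers [1, Theorem 2] without its distinctness and spacing hypotheses. For fixed $K$ and $\Delta\asymp N$, part (b) gives the error $O_P(N^{-3/2})$. The rate stated in [1] for $K>2$ is $N^{-1-1/(2K)}$. The corollary is proved in Appendix C-A.

### B. An exact decomposition of the sample subspace

Complete $U$ to a unitary matrix $[U,U_\perp]$, and put $X_1=U^HX$ and $Z=U_\perp^HX$. Then $Z$ is standard Gaussian and independent of $X_1$. Define
$$B=U^H\hat U,\quad F=BB^H,\quad \Sigma=I+L,\quad G(z)=\tfrac1T\Sigma^{-1/2}X_1(z-Z^HZ/T)^{-1}X_1^H\Sigma^{-1/2}.$$
In the basis $[U,U_\perp]$, the Schur complement of the lower block of $z-\hat C$ is $z\Sigma^{1/2}(\Sigma^{-1}-G(z))\Sigma^{1/2}$. Therefore
$$U^H(z-\hat C)^{-1}U=z^{-1}\Sigma^{-1/2}\big(\Sigma^{-1}-G(z)\big)^{-1}\Sigma^{-1/2}.\tag{4}$$
By additivity of inertia, for real $\lambda>s_1$,
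$$\#\{i:\hat\lambda_i>\lambda\}=\#\{\text{negative eigenvalues of }\Sigma^{-1}-G(\lambda)\}.\tag{5}$$

**Lemma 1** (Exact decomposition). *Under Assumption 1, the data can be realized, without changing their law, so that the following hold.*

*(a) There are standard Gaussian $\xi_1,\dots,\xi_T\in\mathbb C^K$, independent of each other and of $(s_t)$, such that*
$$G(z)=\Upsilon\Big(\frac1T\sum_t\frac{\xi_t\xi_t^H}{z-s_t}\Big)\Upsilon^H.\tag{6}$$
*Here $\|\Upsilon-I\|\to0$ a.s., and $\Upsilon-I=O_P(\varepsilon)$ if $r_S=O_P(\varepsilon)$. For Gaussian sources, $\Upsilon=I$.*

*(b) With the polar decomposition $B=F^{1/2}O$,*
$$\hat UO^H=UF^{1/2}+W(I-F)^{1/2},\qquad W=\Pi\mathcal W(\mathcal W^H\Pi\mathcal W)^{-1/2}.\tag{7}$$
*Here $\mathcal W\in\mathbb C^{N\times K}$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries. It is independent of $B$, the $\hat\lambda_i$, and all variables in (6).*

*Proof.* (a) Write $Z^HZ/T=\mathcal O\operatorname{diag}(s_t)\mathcal O^H$, with $\mathcal O$ Haar distributed and independent of $(s_t)$ and $X_1$. Put $X'=\Sigma^{-1/2}X_1\mathcal O$. For Gaussian sources, $X'$ is standard Gaussian, and we take its columns as the $\xi_t$.

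In general, $(X'X'^H)^{-1/2}X'$ has Haar-distributed orthonormal rows, independent of $(s_t)$. It can thus be written as $(\Xi\Xi^H)^{-1/2}\Xi$ with $\Xi=[\xi_1,\dots,\xi_T]$ standard Gaussian. This gives (6) with $\Upsilon=(X'X'^H)^{1/2}(\Xi\Xi^H)^{-1/2}$.

The matrix $\Sigma^{-1/2}X_1$ is the product of $\Sigma^{-1/2}[U^HAP^{1/2},\,I]$, which has orthonormal rows, and the stack of $S_0$ and $U^H\mathsf N$. The Gaussian bounds of Lemma 3(a) in Appendix A then control both $X'X'^H/T-I$ and $\Xi\Xi^H/T-I$, which gives the bounds on $\Upsilon$.

(b) The Gram matrix of $U_\perp^H\hat UO^H$ is $I-F$, so this matrix equals $W_0(I-F)^{1/2}$ for an isometry $W_0$. Replace $Z$ by $\mathcal QZ$, where $\mathcal Q$ is an independent Haar unitary. This preserves the law of $X$ and leaves $X_1$, $Z^HZ$, $B$ and the $\hat\lambda_i$ unchanged. It turns $W_0$ into an independent Haar isometry, which can be represented as in (7). ∎

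Let $D$ be deterministic and traceless with $\|D\|\le1$. Since $|\operatorname{tr}\Pi D\Pi|\le K$, equation (7) and Lemma 3(a) give
$$\hat U^HD\hat U-B^HU^HDUB\ \text{ is }O_P(\varepsilon)\text{ and tends to zero a.s.}\tag{8}$$

It remains to understand $B$. To treat both estimators at once, set $\hat f=I$ and $\phi=g$ for ESPRIT, and $\phi\equiv1$ for G-ESPRIT. Put $\hat F=B\hat fB^H$. Write
$$[q]_{ij}=\frac{q(\ell_i)-q(\ell_j)}{\ell_i-\ell_j},$$
read as $q'(\ell_i)$ when $\ell_i=\ell_j$.

**Lemma 2** (Overlap matrix).

*(a) Under Assumption 1, $\|F-g(L)\|\to0$ a.s.*

*(b) Under Assumptions 1 and 2, $\hat F=\phi(L)+O_P(\varepsilon)$.*

*(c) Suppose also that $\ell_1=O(1)$, and that either $\phi\equiv1$ or the sources are Gaussian. Then $\hat F=\phi(L)+\dot F+O_P(\varepsilon^2)$, where*
$$\dot F_{ij}=\frac1T\sum_t\varphi_{ij}(s_t)(\xi_{it}\xi_{jt}^*-\delta_{ij}),\qquad \varphi_{ij}(s)=\sqrt{(1+\ell_i)(1+\ell_j)}\,\Big[\frac{\phi(x)(1+x)}{\psi(x)-s}\Big]_{ij}.$$
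*W.h.p. the $\varphi_{ij}(s_t)$ are uniformly bounded. Uniformly in $i,j$, one has $T^{-1}\sum_t\varphi_{ij}(s_t)^2=\vartheta_{ij}+o_P(1)$, where*
$$\vartheta_{ij}=(1+\ell_i)(1+\ell_j)\sum_{p\ge0}c^p\,\big[\phi(x)x^{-p}\big]_{ij}^2 .\tag{9}$$

The proof is in Appendix B.

### C. Proof of Theorem 2

(a) By (8),
$$O\hat U^HD_j\hat UO^H-F^{1/2}U^HD_jUF^{1/2}\to0\quad\text{a.s.}$$
Also $\|F^{1/2}-g(L)^{1/2}\|\le\|F-g(L)\|^{1/2}\to0$ by Lemma 2(a). Now use $\hat\Phi_1=\hat U^HD_1\hat U+\tau I$ and $\hat\Phi_2=\hat U^HD_2\hat U$, and compare with (1).

(b) Repeat the argument with the polar decomposition $B\hat f^{1/2}=\hat F^{1/2}O'$ and (2). Here $\|\hat f\|=O_P(1)$, as shown in Appendix B. Since $\phi(L)$ is bounded below, Lemma 2(b) gives $\hat F^{1/2}=\phi(L)^{1/2}+O_P(\varepsilon)$.

(c) In this example $A^HA=I$, $U^HD_1U=0$ and $D_1^2=I/4$. Thus $\bar\Phi_1=I/2$, and the distance is at least $\|\hat U^HD_1\hat U\|$. By (7), $O\hat U^HD_1\hat UO^H$ is the sum of three terms: $F^{1/2}U^HD_1W(I-F)^{1/2}$, its adjoint, and $(I-F)^{1/2}W^HD_1W(I-F)^{1/2}$. Given $F$, they are orthogonal in $L^2$, because $W$ and $e^{\imath\alpha}W$ have the same law. Hence
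$$\mathbb E\big[\|\hat U^HD_1\hat U\|^2\mid F\big]\ge\frac1K\,\mathbb E\big[\|\hat U^HD_1\hat U\|_F^2\mid F\big]\ge\frac{\operatorname{tr}F\,(K-\operatorname{tr}F)}{2K(N-K)} .$$
For some $\kappa_0>0$, all large $N$ and all $K\le\kappa_0N$, the event
$$\|F-g(\ell)I\|\le\tfrac12\min\{g(\ell),1-g(\ell)\}$$
has probability at least $1/2$. Otherwise a sequence with $K/N\to0$ would contradict Lemma 2(a). On this event the lower bound is of order $K/N$. ∎

## IV. Fluctuations of ESPRIT and G-ESPRIT

### A. A central limit theorem

Under Assumption 2, put
$$\Psi=\Phi_1+\tau(\phi(L)^{-1}-I).$$
The matrix $\Psi^{-1}\Phi_2$ is similar to $\bar\Phi$ for ESPRIT and equals $\Phi$ for G-ESPRIT.

**Assumption 3** (Regular eigenproblem). $\Psi^{-1}\Phi_2=V\operatorname{diag}(\mu_k)V^{-1}$, and $\ell_1$, $\|\Psi^{-1}\|$, $\|V\|$, $\|V^{-1}\|$ and $\max_k|\mu_k|^{-1}$ are bounded.

For G-ESPRIT this follows from (3) and $\ell_1=O(1)$, with $V=R$ and $\mu_k=e^{\imath\Delta\theta_k}$.

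Let $v_k$ be the columns of $V$ and $y_k^H$ the rows of $V^{-1}\Psi^{-1}$. With $H=h(L)^{1/2}$ and $D_{(k)}=D_2/\mu_k-D_1$, define
$$M_k=\Pi\big(D_{(k)}Uv_ky_k^H-D_{(k)}^HUy_kv_k^H\big)H,\qquad Q_k=Hv_ky_k^HH,$$
$$\Omega_k=\tfrac1{2\imath}\,\phi(L)^{-1}(v_ky_k^H-y_kv_k^H)\,\phi(L)^{-1},$$
and
$$\begin{aligned}\Gamma_{kl}={}&\tfrac12\Re\operatorname{tr}(M_k^HM_l)+\tfrac\tau2\Re\Big[\Big(\tfrac1{\mu_k\mu_l^*}+1-\tau\Big)\operatorname{tr}(Q_kQ_l^H)-(1-\tau)\operatorname{tr}(Q_kQ_l)\Big]\\&+c\tau^2\,\Re\sum_{i,j}\vartheta_{ij}[\Omega_k]_{ij}[\Omega_l]_{ij}^* .\end{aligned}\tag{10}$$

**Theorem 3** (Gaussian fluctuations). *Let Assumptions 1–3 hold. For ESPRIT, assume also that the sources are Gaussian. Let $\mathcal I$ be an index set of fixed size such that*
$$\varsigma_k:=\sum_{j\ne k}\frac1{|\mu_j-\mu_k|}=o\Big(\frac{\sqrt N}{\log 2K}\Big),\qquad k\in\mathcal I.\tag{11}$$
*Let $\hat\mu_k$ be the eigenvalue of $\hat\Phi$, respectively $\hat\Phi^G$, closest to $\mu_k$. Then for all fixed real $(\alpha_k)_{k\in\mathcal I}$,*
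$$\mathbb E\exp\Big(\imath\sqrt N\sum_k\alpha_k\arg\frac{\hat\mu_k}{\mu_k}\Big)-\exp\Big(-\frac12\sum_{k,l}\alpha_k\alpha_l\Gamma_{kl}\Big)\to0 .$$
*Each $\Gamma_{kk}$ is bounded away from zero and infinity. In particular,*
$$\frac{\sqrt N\Delta(\hat\theta_k-\bar\theta_k)}{\sqrt{\Gamma_{kk}}}\Rightarrow\mathcal N(0,1)\ \text{ for ESPRIT},\qquad \frac{\sqrt N\Delta(\hat\theta_k^G-\theta_k)}{\sqrt{\Gamma_{kk}}}\Rightarrow\mathcal N(0,1)\ \text{ for G-ESPRIT}.$$

The theorem allows correlated sources, repeated spikes and closely-spaced DoAs. If the $\mu_k$ have spacings at least of order $1/K$ on the unit circle, then $\varsigma_k=O(K\log 2K)$. In that case (11) allows $K=o(\sqrt N/\log^2N)$.

For G-ESPRIT the limit does not depend on the law of the signals, and (9) sums to
$$\vartheta_{ij}=\frac{c(1+\ell_i)(1+\ell_j)(\ell_i\ell_j+c)}{(\ell_i^2-c)(\ell_j^2-c)(\ell_i\ell_j-c)} .$$
Up to normalization, this is the coefficient found for G-MUSIC with fixed $K$ in [13].

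**Corollary 2** (Widely-spaced DoAs). *Let Assumptions 1 and 2 hold with $K$, $P$ and the DoAs fixed. Suppose the $e^{\imath\Delta\theta_k}$ stay separated, and put $h_k=[h(P)]_{kk}$. Then $(\hat\theta_k^G-\theta_k)/\sigma_k\Rightarrow\mathcal N(0,1)$, where*
$$\sigma_k^2=\frac{\min(\Delta,n)\,h_k}{\Delta^2n^2}+\frac{h_k^2}{2\Delta^2n}.\tag{12}$$
*For uncorrelated Gaussian sources, the same conclusion holds for ESPRIT, with the same $\sigma_k$.*

The proof is in Appendix C-B.

**Remark 1** (Special case: unit shift). For $\Delta=1$ and $n=N-1$, the second term of (12) dominates, and $\sigma_k^2\sim h_k^2/(2N)$. This term is quadratic in the subspace error, so a linearized analysis omits it. The first term is only of order $N^{-2}$. The variance is thus of order $N^2$ times that of G-MUSIC [13], in line with the large gap in the widely-spaced simulations of [1].

**Remark 2** (Optimal subarrays and gap to the CRB). Subject to $n+\Delta\le N$, the factors
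$$\frac{\min(\Delta,n)}{\Delta^2n^2}=\frac1{\Delta n\max(\Delta,n)}\qquad\text{and}\qquad\frac1{\Delta^2n}$$
are both at least $27/(4N^3)$. Both bounds are attained at $\Delta=2N/3$ and $n=N/3$. This choice is therefore optimal at every SNR, provided the phase ambiguity can be resolved.

For Gaussian sources, the CRB [21] is
$$\tfrac1{2T}\big\{\Re\big[(\dot A^H\Pi\dot A)\odot(PA^H(APA^H+I)^{-1}AP)^{\mathsf T}\big]\big\}^{-1},$$
where $\dot A$ has columns $a'(\theta_k)$. Here $\dot A^H\Pi\dot A=\frac{N^2}{12}(I+o(1))$. For uncorrelated sources and $\ell=P_{kk}$, this gives $\mathrm{CRB}_k\sim6c(1+\ell)/(N^3\ell^2)$, and so
$$\min_{n,\Delta}\frac{\sigma_k^2}{\mathrm{CRB}_k}\sim\frac98\cdot\frac{\ell^2}{\ell^2-c}\Big(1+\frac{c(1+\ell)}{2(\ell^2-c)}\Big).$$
This ratio always exceeds $9/8$, and it diverges as $\ell\downarrow\sqrt c$.

### B. Proof of Theorem 3

The $\mu_j$ are bounded, so (11) forces $K=o(\sqrt N)$. Thus $\varepsilon^2=o(N^{-1/2})$.

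*Step 1: Linearization.* Multiply the two matrices of the estimator by $(B\hat f^{1/2})^{-H}$ on the left and by $(B\hat f^{1/2})^{-1}$ on the right. This shows that the estimator is similar to $\hat\Psi_1^{-1}\hat\Psi_2$, where
$$\hat\Psi_1=Y^HD_1Y+\tau\hat F^{-1},\qquad \hat\Psi_2=Y^HD_2Y,\qquad Y=\hat UB^{-1}=U+W(F^{-1}-I)^{1/2}.$$
Lemma 2(b) gives $(F^{-1}-I)^{1/2}=H+O_P(\varepsilon)$. By Lemma 3(a), the matrices $\mathcal W^H\Pi\mathcal W-I$, $U^H\mathcal W$, $U^HD_j\mathcal W$, $\mathcal W^HD_jU$ and $\mathcal W^HD_j\mathcal W$ are all $O_P(\varepsilon)$. Therefore
$$Y^HD_jY=U^HD_jU+\mathcal L(D_j)+O_P(\varepsilon^2),$$
$$\mathcal L(D)=U^HD\Pi\mathcal WH+H\mathcal W^H\Pi DU+H\mathcal W^HD\mathcal WH .$$
By Lemma 2(c), $\hat\Psi_1=\Psi+\dot\Psi_1+O_P(\varepsilon^2)$ and $\hat\Psi_2=\Phi_2+\dot\Psi_2+O_P(\varepsilon^2)$. Here
$$\dot\Psi_1=\mathcal L(D_1)-\tau\phi(L)^{-1}\dot F\phi(L)^{-1},\qquad\dot\Psi_2=\mathcal L(D_2)$$
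are both $O_P(\varepsilon)$. Consequently
$$V^{-1}\hat\Psi_1^{-1}\hat\Psi_2V=\operatorname{diag}(\mu_k)+\mathcal P+O_P(\varepsilon^2),\qquad \mathcal P_{ij}=y_i^H(\dot\Psi_2-\mu_j\dot\Psi_1)v_j .$$

*Step 2: Eigenvalues.* Condition on $(s_t)$. Each $\mathcal P_{ij}$ is a centered polynomial of degree two in the standard Gaussian entries of $\sqrt N\mathcal W$ and $(\xi_t)$. Its variance is $O(1/N)$, and its quadratic part has norm $O(1/N)$. For the $\dot F$ term, note that the coefficient matrix of each $\xi_t$ has Frobenius norm $O(1/T)$.

Lemma 3(b) and a union bound give $\max_{i,j}|\mathcal P_{ij}|=O_P(\sqrt{\log(2K)/N})$. The remainder obeys the same entrywise bound. Lemma 4 and (11) then yield $\hat\mu_k=\mu_k+\mathcal P_{kk}+o_P(N^{-1/2})$. Since $\mathcal P_{kk}=O_P(N^{-1/2})$, we get $\arg(\hat\mu_k/\mu_k)=\Im(\mathcal P_{kk}/\mu_k)+o_P(N^{-1/2})$, where
$$\Im\frac{\mathcal P_{kk}}{\mu_k}=\Im\operatorname{tr}(\mathcal W^HM_k)+\Im\operatorname{tr}(\mathcal W^HD_{(k)}\mathcal WQ_k)+\tau\operatorname{tr}(\dot F\Omega_k).\tag{13}$$

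*Step 3: Covariance.* Given $(s_t)$, the three types of terms in (13) are mutually uncorrelated. We compute $N$ times their covariances.

- The first type gives $\frac12\Re\operatorname{tr}(M_k^HM_l)$.
- The second type gives
$$\frac1{2N}\Re\big[\operatorname{tr}(D_{(k)}D_{(l)}^H)\operatorname{tr}(Q_kQ_l^H)-\operatorname{tr}(D_{(k)}D_{(l)})\operatorname{tr}(Q_kQ_l)\big].$$
Since $D_1$ is diagonal and $D_2$ is strictly upper triangular, $\operatorname{tr}(D_{(k)}D_{(l)})=n(1-\tau)$ and $\operatorname{tr}(D_{(k)}D_{(l)}^H)=n(1-\tau)+n/(\mu_k\mu_l^*)$.
- The third type gives the last term of (10) up to $o_P(1)$, by Lemma 2(c) and $\|\Omega_k\|_F=O(1)$.

The sum is $\Gamma_{kl}+o_P(1)$. Apply Lemma 3(b) conditionally on $(s_t)$ to $\sqrt N\sum_k\alpha_k\Im(\mathcal P_{kk}/\mu_k)$, whose quadratic part has norm $O(N^{-1/2})$. Taking expectations gives the limit.

Finally, $|\operatorname{tr}Q_k^2|\le\|Q_k\|_F^2$ implies $\Gamma_{kk}\ge\tau\|Q_k\|_F^2/(2|\mu_k|^2)$. This is bounded below, because $y_k^H\Psi v_k=1$ and $H$ is bounded below. The upper bound holds because $M_k$, $Q_k$ and $\Omega_k$ have bounded Frobenius norms. ∎

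## V. ESPRIT at and below the Phase Transition

### A. The exact threshold

**Assumption 4** (One spike near the transition). $K$ is fixed, $r_S=O_P(N^{-1/2})$, $\ell_1=O(1)$, and $\ell_k\ge\sqrt{c_\infty}+\delta$ for $k<K$. Moreover $\ell_K-\sqrt c\to0$ and
$$N^{1/4}(\sqrt c-\ell_K)\to\gamma\in[-\infty,\infty].$$

A superscript $\circ$ denotes the leading $(K-1)\times(K-1)$ block. Let $\omega=\det\Phi_2/\det\Phi_2^\circ$ be the Schur complement of $\Phi_2^\circ$, with $\omega=\Phi_2$ if $K=1$.

As $\ell_K\downarrow\sqrt c$, the smallest eigenvalue of $\bar\Phi$ is asymptotic to $g(\ell_K)\omega/\tau$. Hence $\arg\omega$ continues the phase $\Delta\bar\theta_K$ through the transition. For one source, or for widely-spaced uncorrelated sources, $\omega=\tau e^{\imath\Delta\theta_K}+o(1)$, where $\theta_K$ is the true DoA of the weakest source.

**Theorem 4** (Threshold of ESPRIT). *Let Assumptions 1 and 4 hold. Suppose $\tau\to\tau_\infty$, $|\omega|\to\omega_\infty>0$ and $\|(\Phi_2^\circ)^{-1}\|=O(1)$. Let $\hat\mu_K$ be the eigenvalue of $\hat\Phi$ of smallest modulus.*

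*(a) If $\gamma\le0$, then $\arg(\hat\mu_K/\omega)\to0$ in probability.*

*(b) If $0<\gamma\le\infty$, then*
$$\arg\frac{\hat\mu_K}{\omega}\Rightarrow\arg\Big(\frac{c_\infty(1+\sqrt{c_\infty})\,\omega_\infty}{\sqrt{\tau_\infty}\,\gamma^2}\,\chi+\zeta\Big),$$
*where $\chi\sim\mathrm{Exp}(1)$ and $\zeta\sim\mathcal{CN}(0,1)$ are independent. For $\gamma=\infty$, the limit is uniform.*

So the phase converges if and only if $\gamma\le0$. This includes $\ell_K=\sqrt c$ and, for example, $\ell_K=\sqrt c-N^{-0.3}$, where $g(\ell_K)=0$.

The correction in G-ESPRIT divides by an estimate of $g(\ell_K)$, which tends to zero here. The bias can instead be removed with a third subarray used as an instrument, an idea long used in array processing [22]. For $\Delta\ge2$, let $J_0$ select the block of $J_1$ shifted by one sensor, and put
$$\tilde\Phi=(\hat U^HJ_0^HJ_1\hat U)^{-1}\,\hat U^HJ_0^HJ_2\hat U .$$

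**Corollary 3** (Consistency through the transition). *Let $K$ be fixed and $\Delta\ge2$, and let Assumption 1 and (3) hold. Suppose that Assumption 2 holds, or that Assumption 4 holds with $\gamma\le0$. Then the eigenvalues of $\tilde\Phi$ can be matched to the $e^{\imath\Delta\theta_k}$ with error $o_P(1)$. For $\Delta\asymp N$, the DoA errors are therefore $o_P(1/N)$.*

Both results rest on the following lemma. The lemma and the corollary are proved in Appendices C-C and C-D.

**Lemma 5** (Overlap near the transition). *Let Assumptions 1 and 4 hold, and put $p=\|U^H\hat u_K\|^2$. Then $p=o_P(1)$. For a suitable phase of $\hat u_K$,*
$$B=\tilde B\operatorname{diag}(I_{K-1},\sqrt p),\qquad\tilde B=\operatorname{diag}(B^\circ,1)+o_P(1),\qquad B^\circ B^{\circ H}=g(L^\circ)+o_P(1).$$
*If $\gamma\le0$, then $\sqrt Np\to\infty$ in probability. If $\gamma>0$, then $\sqrt Np\Rightarrow c_\infty(1+\sqrt{c_\infty})\chi/\gamma^2$.*

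### B. Proof of Theorem 4

By (8) and Lemma 5,
$$\hat\Phi_1=\operatorname{diag}(\hat\Phi_1^\circ,\tau)+o_P(1),\qquad\hat\Phi_2=\operatorname{diag}(\hat\Phi_2^\circ,0)+o_P(1).$$
Both leading blocks have $O_P(1)$ inverses, since $\hat\Phi_1^\circ\succeq\tau(I-B^{\circ H}B^\circ)-o_P(1)$ and $\hat\Phi_2^\circ=B^{\circ H}\Phi_2^\circ B^\circ+o_P(1)$. So $K-1$ eigenvalues of $\hat\Phi$ stay away from zero, and their product is $(1+o_P(1))\det\hat\Phi_2^\circ/\det\hat\Phi_1^\circ$. Dividing $\det\hat\Phi$ by this product gives
$$\hat\mu_K=(1+o_P(1))\,\hat\omega/\tau,$$
where $\hat\omega$ is the Schur complement of $\hat\Phi_2^\circ$ in $\hat\Phi_2$.

By (7), $\hat u_K=UU^H\hat u_K+\sqrt{1-p}\,w$. Here $w$ is uniform on the unit sphere of the range of $\Pi$ and is independent of $B$. The matrix $\hat\Phi_2-B^H\Phi_2B$ is $O_P(N^{-1/2})$, and its last diagonal entry is $w^HD_2w+O_P(\sqrt{p/N})$.

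The off-diagonal blocks of $B^H\Phi_2B$ are $O_P(\sqrt p)$. Its Schur complement is $p(\omega+o_P(1))$, by Lemma 5. Hence
$$\hat\omega=p(\omega+o_P(1))+w^HD_2w+o_P(N^{-1/2}).$$

For every real $\alpha$, the Hermitian part of $e^{\imath\alpha}D_2$ is traceless and has squared Frobenius norm $n/2$. Write $w$ as a normalized projected Gaussian vector. Lemma 3(b) then gives $\zeta_N:=\sqrt{N/\tau}\,w^HD_2w\,|\omega|/\omega\Rightarrow\zeta$, and $\zeta_N$ is independent of $p$. Thus
$$\sqrt{N/\tau}\;\hat\omega\,\frac{|\omega|}{\omega}=\frac{|\omega|}{\sqrt\tau}\sqrt Np\,(1+o_P(1))+\zeta_N+o_P(1).$$
Both claims now follow from Lemma 5. ∎

## VI. Conclusion

The large-dimensional equivalent of ESPRIT holds for all $K=o(N)$ and all spikes. Above the phase transition, ESPRIT and G-ESPRIT have Gaussian fluctuations with explicit covariance. Near it, the breakdown occurs at a distance of order $N^{-1/4}$ below $\sqrt c$.

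As in [1], the analysis assumes white Gaussian noise. It does not describe the spectrum of $\hat\Phi$ for $K\asymp N$, or the limit law when several spikes are near the transition at once.

## Appendix A. Technical Lemmas

**Lemma 3** (Gaussian forms). *There is an absolute constant $C$ such that the following hold for all $u>0$.*

*(a) Let $\mathcal W\in\mathbb C^{M\times K}$ have i.i.d. $\mathcal{CN}(0,1/M)$ entries. Let $D\in\mathbb C^{M\times M}$ and $Y\in\mathbb C^{M\times K}$ be deterministic, with norms at most one. With probability at least $1-4e^{-u}$,*
$$\Big\|\mathcal W^HD\mathcal W-\frac{\operatorname{tr}D}MI\Big\|+\|Y^H\mathcal W\|\le C\Big(\sqrt{\frac{K+u}M}+\frac{K+u}M\Big).$$

*(b) Let $w$ be standard Gaussian and $\mathcal M$ Hermitian, and put $q=w^H\mathcal Mw-\operatorname{tr}\mathcal M+\Re(b^Hw)$. Its variance is $\mathsf v=\|\mathcal M\|_F^2+\|b\|^2/2$, and*
$$\mathbb P\big(|q|>C(\sqrt{u\mathsf v}+u\|\mathcal M\|)\big)\le4e^{-u}.$$
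*If $\mathsf v=O(1)$ and $\|\mathcal M\|\to0$, then $\mathbb Ee^{\imath q}-e^{-\mathsf v/2}\to0$.*

*Proof.* The tail bound in (b) is the Hanson–Wright inequality combined with the Gaussian tail [23]. Part (a) follows from it by a union bound over a $1/4$-net of the unit sphere of $\mathbb C^K$. For the last claim, take $\mathcal M=\operatorname{diag}(\lambda_j)$. Then
$$\log\mathbb Ee^{\imath q}=-\sum_j\Big(\imath\lambda_j+\log(1-\imath\lambda_j)+\frac{|b_j|^2}{4(1-\imath\lambda_j)}\Big)=-\frac{\mathsf v}2+O(\mathsf v\|\mathcal M\|).\qquad∎$$

**Lemma 4** (Entrywise eigenvalue perturbation). *Suppose $|\mathcal P_{ij}|\le e$ for all $i,j$, where $e>0$ and $8e\varsigma_k\le1$. Then $\operatorname{diag}(\mu_j)+\mathcal P$ has exactly one eigenvalue $\hat\mu$ within distance $2e$ of $\mu_k$, and*
$$|\hat\mu-\mu_k-\mathcal P_{kk}|\le4e^2\varsigma_k .$$

*Proof.* For $|\mu-\mu_k|\le2e$ we have $\sum_{j\ne k}|\mu-\mu_j|^{-1}\le2\varsigma_k$. Consider the block of $\mu-\operatorname{diag}(\mu_j)-\mathcal P$ without row and column $k$. It is invertible by a Neumann series whose ratio, in the $\ell^1$ operator norm, is at most $2e\varsigma_k\le1/4$. Its Schur complement is $\mu-\mu_k-\mathcal P_{kk}-r(\mu)$, with $r$ analytic and $|r(\mu)|\le4e^2\varsigma_k\le e/2$. Rouché's theorem on $|\mu-\mu_k|=2e$ finishes the proof. ∎

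## Appendix B. Deterministic Equivalent for the Overlap Matrix

This appendix proves Lemma 2.

*Part (a).* Fix a nonreal $z$. By (6), Lemma 3(a) and Theorem 1(1), $\|G(z)-m(z)I\|\to0$ a.s. Also $\|(\Sigma^{-1}-m(z))^{-1}\|\le1/|\Im m(z)|$, whatever $L$ is. So (4) gives
$$\big\|U^H(z-\hat C)^{-1}U-\operatorname{diag}\{m_{\ell_k}(z)\}\big\|\to0\ \text{ a.s.},\qquad m_\ell(z)=\frac{x}{(x+c)(x-\ell)},\quad x=x(z).\tag{14}$$
The quantities $m_\ell(z)$ and $g(\ell)$ are jointly continuous in $c$ and $\ell\in[0,\infty]$, with $m_\infty=0$ and $g(\infty)=1$. We may therefore use $c=c_\infty$ in the limiting objects.

For finite $\ell$, (14) with $K=1$ shows that $m_\ell(z)=\int\pi_\ell(ds)/(z-s)$ for a measure $\pi_\ell$ on $[0,\infty)$. Its mass is $\lim_{z\to\infty}zm_\ell(z)=1$. On $(E_+,\infty)$ the function $m_\ell$ is real and analytic, except for a pole at $\psi(\ell)$ with residue $g(\ell)$ when $\ell>\sqrt c$. Near $E_+$ it is $O(|z-E_+|^{-1/2})$. Hence, with $\pi_\infty=0$,
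$$\pi_\ell(\{E_+\})=0,\qquad\pi_\ell([0,E_+])=1-g(\ell).$$

Interlacing gives $s_{K+1}\le\hat\lambda_{K+1}\le s_1$. Since $K=o(N)$, Theorem 1(1) implies $\hat\lambda_{K+1}\to E_+$ a.s. Fix a realization on which this holds, and on which (14) holds for a countable dense set of $z$.

Let $y$ be a unit vector with $|y^H(F-g(L))y|=\|F-g(L)\|$. Every subsequence has a further subsequence along which $\sum_k|y_k|^2\delta_{\ell_k}$ converges weakly to a law $\rho$ on $[0,\infty]$. By (14), the spectral measure of $\hat C$ at the vector $Uy$ then converges vaguely to $\int\pi_\ell\,\rho(d\ell)$. This limit has no atom at $E_+$.

The number $y^H(I-F)y$ lies between the masses that the spectral measure gives to $[0,\hat\lambda_{K+1})$ and to $[0,\hat\lambda_{K+1}]$. It therefore tends to $\int(1-g)\,d\rho$. So does $y^H(I-g(L))y$, which proves (a).

*Part (b).* Let $\lambda_*=\psi(\sqrt{c_\infty}+\delta/2)$, and let $\mathcal C$ be the positively oriented circle with diameter $[-1,\lambda_*]$. Put
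$$\dot G(z)=\frac1T\sum_t\frac{\xi_t\xi_t^H-I}{z-s_t}.$$
On a slightly smaller circle, Lemma 3(a) gives $\mathbb E[\|\dot G(z)\|\mid(s_t)]=O(\varepsilon)$ uniformly, on the event that $s_1$ is close to $E_+$. Cauchy's formula then gives $\sup_{\mathcal C}\|\dot G\|=O_P(\varepsilon)$. By (6) and Theorem 1(2), uniformly on $\mathcal C$,
$$G(z)-m(z)I=\dot G(z)+m(z)(\Upsilon\Upsilon^H-I)+O_P(\varepsilon^2)=O_P(\varepsilon).\tag{15}$$

The equation $m(z)=1/(1+\ell)$ forces $z=\psi(\ell)$, and $m$ does not vanish on $\mathcal C$. By compactness, $(\Sigma^{-1}-m(z))^{-1}$ is bounded on $\mathcal C$, uniformly in the spikes. Moreover, $\Sigma^{-1}-G(\lambda_*)$ is negative definite w.h.p. By (5), exactly the top $K$ eigenvalues of $\hat C$ lie outside $\mathcal C$.

Let $f\equiv1$ for ESPRIT and $f(z)=1/g(x(z))$ for G-ESPRIT, with $g$ continued as a rational function. In both cases $f$ is analytic outside $[E_-,E_+]$ and $f(\infty)=1$.

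By interlacing, $\sum_{i>K}\hat\lambda_i$ differs from $\operatorname{tr}ZZ^H/T$ by at most $Ks_1$. Hence $\hat\sigma^2=1+O_P(\varepsilon^2)$. Since $f(\lambda)$ and $\lambda f'(\lambda)$ are bounded on half-lines starting to the right of $E_+$, we get $\hat f=\operatorname{diag}\{f(\hat\lambda_k)\}+O_P(\varepsilon^2)$ and $\|\hat f\|=O_P(1)$.

The integral $\frac1{2\pi\imath}\oint_{\mathcal C}\frac{f(z)}{z-s}dz$ equals $1$ for $s$ inside $\mathcal C$, and $1-f(s)$ for $s$ outside. Therefore
$$\hat F=I-\frac1{2\pi\imath}\oint_{\mathcal C}f(z)\,U^H(z-\hat C)^{-1}U\,dz+O_P(\varepsilon^2).\tag{16}$$
Insert (4), expand around $G=mI$, and change variables using $dz/z=g(x)\,dx/(1+x)$. The zeroth-order term of (16) is diagonal, with entries
$$1-\frac1{2\pi\imath}\oint\frac{\phi(x)}{x-\ell_i}\,dx=\phi(\ell_i).$$
The rest is $O_P(\varepsilon)$ by (15), which proves (b).

*Part (c).* The expansion has a remainder $O_P(\varepsilon^2)$ after its first-order term. That term has entries
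$$-\frac{\sqrt{(1+\ell_i)(1+\ell_j)}}{2\pi\imath}\oint\frac{\phi(x)(1+x)\,(G-mI)_{ij}}{(x-\ell_i)(x-\ell_j)}\,dx .$$
Substitute (15), keeping its remainder in spectral norm, and take the residues outside the contour. There is none at infinity. The term $\dot G$ gives $\dot F_{ij}$. Since $(1+x)m=1$, the other term gives
$$\sqrt{(1+\ell_i)(1+\ell_j)}\,[\phi]_{ij}\,(\Upsilon\Upsilon^H-I)_{ij}.$$
This vanishes if $\phi\equiv1$ or if $\Upsilon=I$.

The functions $\varphi_{ij}$ are real, uniformly bounded and uniformly Lipschitz on $[0,\lambda_*]$. By Theorem 1(1), $T^{-1}\sum_t\varphi_{ij}(s_t)^2-\int\varphi_{ij}^2\,d\nu\to0$ uniformly in $i,j$. Finally, partial fractions give
$$\int\frac{(1+x)(1+x')\,\nu(ds)}{(\psi(x)-s)(\psi(x')-s)}=\frac{x'-x}{\psi(x')-\psi(x)}=\sum_{p\ge0}\frac{c^p}{(xx')^p}.$$
Multiplying by $\phi(x)\phi(x')$ and taking the divided difference in each variable yields (9). ∎

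## Appendix C. Mathematical Proofs

### A. Proof of Corollary 1

(a) By Theorem 2(a), $\hat\Phi$ is unitarily similar to $\bar\Phi+o(1)$ a.s. Eigenvalues are uniformly continuous, in matching distance, on bounded sets of matrices of fixed size. The parenthetical claim follows from $\bar\Phi_1\succeq\tau(I-g(L))$.

(b) We adapt a triangularization argument of Kahan [24]. By Theorem 2(b) and (3), $\hat\Phi^G$ is similar to $\Theta+O_P(\varepsilon)$. Let $\mathsf T$ be an upper triangular Schur form of the latter matrix. Since $\Theta$ is unitary, $\mathsf T-\mathsf T^{-H}=O_P(\varepsilon)$. Since $\mathsf T^{-H}$ is lower triangular, the strictly upper part of $\mathsf T$ has Frobenius norm $O_P(\varepsilon\sqrt K)$.

Thus the diagonal part of $\mathsf T$ is within $O_P(\varepsilon\sqrt K)$, in Frobenius norm, of a unitary conjugate of $\Theta$. Both matrices are normal, so the Hoffman–Wielandt inequality matches their eigenvalues with total squared error $O_P(K\varepsilon^2)$. Conclude with $|\arg(\hat\mu/\mu)|\le\pi|\hat\mu-\mu|$ for $|\mu|=1$. ∎

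### B. Proof of Corollary 2

Here $A^HA=I+O(1/N)$, $A^HJ_1^HJ_1A=\tau I+O(1/N)$ and $L=RPR^H$. Put $\phi_k=1$ for G-ESPRIT. Put $\phi_k=g(P_{kk})$ for ESPRIT, where $P$ is diagonal. In both cases
$$R^{-1}\Psi^{-1}\Phi_2R=\operatorname{diag}\{\phi_ke^{\imath\Delta\theta_k}\}+O(1/N),$$
and the diagonal entries are separated. So Assumption 3 and (11) hold. Up to $O(1/N)$,
$$\mu_k=\phi_ke^{\imath\Delta\theta_k},\qquad Uv_k=a(\theta_k),\qquad y_k=\phi_kv_k/\tau,\qquad v_k^HH^2v_k=h_k .$$
Hence $\Omega_k\to0$, and the second term of $\Gamma_{kk}$ is $h_k^2/(2\tau)+o(1)$.

Shift invariance gives
$$\phi_k(D_{(k)}-D_{(k)}^H)a(\theta_k)=(J_1^HJ_1-J_2^HJ_2)a(\theta_k)+O(1/N).$$
The vector on the right has squared norm $2\min(\Delta,n)/N$. Its inner product with each $a(\theta_j)$ is $O(1/N)$. The first term of $\Gamma_{kk}$ is therefore $\min(\Delta,n)h_k/(N\tau^2)+o(1)$.

Dividing $\Gamma_{kk}$ by $N\Delta^2$ gives (12). The $O(1/N)$ shift in $\arg\mu_k$ is negligible on the scale $N^{-1/2}$. ∎

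### C. Proof of Lemma 5

Put $m_+=m(E_+)=1/(1+\sqrt c)$ and $\eta=\Upsilon\xi_1$, so that $\eta=\xi_1+o_P(1)$. Split (6) as
$$G(\lambda)=\frac{\eta\eta^H}{T(\lambda-s_1)}+G_0(\lambda).$$
The diagonal matrix $\mathcal D=\Sigma^{-1}-m_+I$ has $K-1$ negative entries bounded away from zero. Its last entry is
$$d=\frac{\sqrt c-\ell_K}{(1+\ell_K)(1+\sqrt c)}\to0 .$$

*Step 1: Edge estimates.* We claim that w.h.p.
$$\sup_{\lambda\ge s_1}\|G_0'(\lambda)\|\le N^{0.35},\qquad\sup_{0\le\lambda-s_1\le N^{-0.66}}\|G_0(\lambda)-m_+I\|\le2N^{-0.31}.\tag{17}$$
Take $a=1/300$, $\kappa=N^{-2/3+a}$ and $z_j=E_++j\kappa$ for $j=1,2$. By Theorem 1(3), w.h.p. $|s_1-E_+|\le\kappa/2$ and $s_1-s_2\ge N^{-2/3-a}$.

The rows of $\Sigma^{-1/2}X_1/\sqrt T$ are independent of $Z$ and have Gram matrix $I+O_P(N^{-1/2})$. Theorem 1(4) and $m(z_j)=m_++O(\sqrt\kappa)$ therefore give $G(z_j)=m_+I+O_P(\sqrt\kappa)$. By convexity,
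$$0\preceq-G'(z_2)\preceq\frac{G(z_1)-G(z_2)}\kappa=O_P(\kappa^{-1/2}).$$

For $t\ge2$ and $\lambda\ge s_1$ we have $(z_2-s_t)/(\lambda-s_t)\le4N^{2a}$. Hence $\sup_{\lambda\ge s_1}\|G_0'(\lambda)\|=O_P(N^{4a}\kappa^{-1/2})=O_P(N^{0.345})$. Next,
$$\|G_0(s_1)-m_+I\|\le\|G(z_2)-m_+I\|+\frac{\|\eta\|^2}{T\kappa}+3\kappa\sup_{\lambda\ge s_1}\|G_0'(\lambda)\|=O_P(N^{-0.318}).$$
These two bounds imply (17).

*Step 2: Location of $\hat\lambda_K$.* At $\lambda=s_1+1/T$ we have $\Sigma^{-1}-G(\lambda)=\mathcal D-\eta\eta^H+o_P(1)$. This is negative definite w.h.p., because the last entry $\eta_K$ converges in law to a nonzero variable. So $\hat\lambda_K>s_1$ by (5).

For a fixed $u>0$, the last diagonal entry of $\Sigma^{-1}-G(E_++u)$ is positive w.h.p. So $\hat\lambda_K\le E_++u$, and thus $\hat\lambda_K-E_+=o_P(1)$. Moreover
$$G_0(E_++u)\preceq G_0(\hat\lambda_K)\preceq G_0(s_1),$$
and letting $u\downarrow0$ gives $G_0(\hat\lambda_K)=m_+I+o_P(1)$.

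Let $\mathcal A$ be the event $\hat\lambda_K-s_1\le N^{-0.66}$. By (17),
$$\Sigma^{-1}-G(s_1+N^{-0.66})=\mathcal D+O_P(N^{-0.31}).$$
By (5), $\mathcal A$ holds w.h.p. if $d\ge N^{-0.3}$, and it fails w.h.p. if $d\le-N^{-0.3}$.

*Step 3: The eigenvector.* Write $\lambda=\hat\lambda_K$, $b=U^H\hat u_K$, $\beta=\Sigma^{1/2}b$ and $\alpha=\eta^H\beta/(T(\lambda-s_1))$. The eigenvector equation gives $(\Sigma^{-1}-G(\lambda))\beta=0$ and
$$U_\perp^H\hat u_K=(\lambda-ZZ^H/T)^{-1}ZX_1^Hb/T .$$
This vector has squared norm $-\lambda\beta^HG'(\lambda)\beta-\|b\|^2$. Since $\|\hat u_K\|=1$, we obtain
$$\big(\Sigma^{-1}-G_0(\lambda)\big)\beta=\alpha\eta,\qquad T|\alpha|^2-\beta^HG_0'(\lambda)\beta=1/\lambda.\tag{18}$$

By Step 2, the last row of the first equation gives $\alpha=o_P(\|\beta\|)$. Then $\mathcal D\beta=o_P(\|\beta\|)$. After a choice of phase, $\beta/\|\beta\|$ and $b/\|b\|$ tend to the last coordinate vector, and $p=m_+\|\beta\|^2(1+o_P(1))$.

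By Lemma 2(a), $BB^H=g(L)+o(1)$ with $g(\ell_K)\to0$. So the last row of $B$ tends to zero. This gives $p=o_P(1)$ and the stated form of $B$.

*Step 4: Size of $p$.* Outside $\mathcal A$, the definition of $\alpha$ gives $T|\alpha|^2=O_P(N^{0.32})\|\beta\|^2$. On $\mathcal A$, equations (17) and (18) give
$$\alpha\eta_K=d\beta_K+O(N^{-0.31})\|\beta\| .$$
Passing to subsequences, we distinguish two cases.

If $d<N^{-0.3}$, these bounds and Step 2 show that $T|\alpha|^2=O_P(N^{0.4})\|\beta\|^2$. By (17) and (18), $1/p=O_P(N^{0.4})$, so $\sqrt Np\to\infty$. This case can occur only when $\gamma\le0$.

If $d\ge N^{-0.3}$, then $\mathcal A$ holds w.h.p. and
$$T|\alpha|^2=\frac{Td^2}{|\eta_K|^2}\|\beta\|^2(1+o_P(1)).$$
Since $Td^2\gtrsim N^{0.4}$, this term dominates in the second equation of (18). Therefore
$$p=\frac{m_+|\eta_K|^2}{E_+Td^2}(1+o_P(1))=\frac{c(1+\sqrt c)\,|\eta_K|^2}{N(\sqrt c-\ell_K)^2}(1+o_P(1)).$$
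As $|\eta_K|^2\Rightarrow\chi$, this gives the claim for every $\gamma\ge0$. ∎

### D. Proof of Corollary 3

The matrices $J_0^HJ_1$ and $J_0^HJ_2$ are traceless. Put $\mathcal T=U^HJ_0^HJ_1U$, so that $U^HJ_0^HJ_2U=\mathcal T\Phi$. Since $J_0A=J_1A\operatorname{diag}\{e^{\imath\theta_k}\}$, condition (3) bounds $\mathcal T^{-1}$. By (8),
$$B^{-H}\hat U^HJ_0^HJ_j\hat UB^{-1}=U^HJ_0^HJ_jU+O_P(N^{-1/2}\|B^{-1}\|^2),\qquad j=1,2 .$$
Under Assumption 2, $\|B^{-1}\|=O_P(1)$ by Lemma 2. Under Assumption 4 with $\gamma\le0$, Lemma 5 gives $\|B^{-1}\|^2=O_P(1/p)=o_P(\sqrt N)$. In both cases $B\tilde\Phi B^{-1}=\Phi+o_P(1)$, and the claim follows from the continuity of eigenvalues. ∎
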